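# Choosing among Redundant Rules: A Short Proof of NP-hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

A redundant knowledge base offers several ways of reaching the same fact, so a backward-chaining system must decide which rules to use as well as when to use them. Greiner and Likuski reported that finding a strategy of least expected cost is NP-hard, deferring the proof to a separate paper. This note gives a short, complete proof from Vertex Cover. It counts steps and applies one union bound, with no analysis of which ordering is best. The result holds for any fixed positive cost per reduction and nonnegative cost per lookup, even when the inference graph has depth two and at most two paths lead to any goal.

## 1 Motivation

Consider the query Member(Ann) and the six rules in Figure 1. Suppose that the data base stores only Boarder and Warden facts. A system can reach both kinds of fact through Resident, using three reductions. If it goes through Student and Employee instead, it needs four. The saving comes from sharing a subgoal.

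```
               Member
             /    |    \
      Student  Resident  Employee
           \    /    \    /
           Boarder   Warden
```

*Figure 1: A redundant inference graph. Each line is a rule whose lower predicate implies its upper one, e.g., Boarder(x) ⇒ Student(x).*

Greiner and Likuski [1989] studied such choices because explanation-based learning (EBL) adds redundant rules to a knowledge base. Without redundancy, an optimal strategy can be found efficiently [Smith, 1989]. Their main complexity claim is that the general task, called OptDS, is NP-hard. They refer to a separate paper by Greiner for the proof, a reduction from Exact Cover; see [Greiner, 1991].¹

The apparent obstacle is that expected cost depends on both the choice of steps and their order, since the search stops at its first success. We remove this obstacle by making success rare. A strategy then almost always runs to its end, so its expected cost is nearly the sum of the costs of its steps. What remains is to reach all the facts through as few subgoals as possible, which is a covering problem.

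Both ingredients have precedents.

- The use of extreme probabilities to make one outcome dominate is due to [Cox et al., 1989]. The closest argument to ours is in [Allen et al., 2017], which combines this device with Vertex Cover to show that optimal evaluation of monotone 2-DNF formulas is NP-hard.
- The graph with a root, a layer of sets and a layer of elements is familiar from hardness proofs for Steiner trees. [Boodaghians et al., 2020] uses layers of vertices and edges for Pandora's box problem with order constraints. That paper proves inapproximability for a different objective, starting from the hardness of approximating Vertex Cover in cubic graphs.

The contribution here is to observe that these two ideas settle OptDS directly. The only outside result the proof needs is the NP-hardness of Vertex Cover.

Section 2 defines the task. Section 3 proves the theorem and adds two brief supplements. Section 4 relates them to EBL.

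¹ I have not had access to the text of Greiner's proof, and know its method only from the description in [Greiner and Likuski, 1989]. I therefore cannot offer a line-by-line comparison.

## 2 Framework

The model is that of [Greiner and Likuski, 1989].

**Inference Graphs:** Rules are non-recursive and have a single antecedent. The *inference graph* has a node for each goal reachable from the query, and an arc u → v for each rule v ⇒ u. Its *depth* is the number of arcs in a longest path. The knowledge base is *irredundant* if this graph is a tree.

**Derivation Strategies:** A *strategy* is a finite sequence of steps of two kinds.

- A *reduction* u → v costs i > 0 and reaches the goal v.
- A *lookup* of u costs d ≥ 0 and succeeds if u is in the data base.

Either step requires that u be the query or have been reached by an earlier reduction. Steps may be repeated. Each goal u is in the data base independently, with a given probability p(u), and the data base does not change during a run. All costs and probabilities are rational.

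A run stops at the first successful lookup, or at the end of the sequence. Thus a strategy Θ whose steps cost c₁, c₂, … has expected cost

$$E(\Theta)=\sum_t c_t \prod_{u\in F_t}\bigl(1-p(u)\bigr), \tag{1}$$

where $F_t$ is the set of goals looked up before step t. Its *total cost* is $\sum_t c_t$. No run costs more than this, and a run in which every lookup fails costs exactly this.

**The OptDS Task:** A strategy is *complete* if, with probability one, it finds an answer whenever one exists. When all the p(u) are below 1, this means precisely that it looks up every goal with p(u) > 0, since any such goal may be the only one present. Lookups of probability zero may be left out, as the Parent lookup is in Greiner and Likuski's own example.

OptDS asks for a complete strategy of least expected cost. Formula (1) can be evaluated in polynomial time. To prove OptDS NP-hard, it therefore suffices to prove that it is NP-hard to decide whether some complete strategy has E(Θ) ≤ K, for a given K.

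## 3 The Complexity of Finding an Optimal Strategy

Subsection 3.1 contains the whole proof of the main theorem. Subsection 3.2, which that proof does not use, treats fixed probabilities and direct rules.

### 3.1 The General Task

An instance of *Vertex Cover* is a graph H with m edges, together with an integer k, 1 ≤ k ≤ m. The question is whether some set of at most k vertices contains an endpoint of every edge. This problem is NP-hard [Karp, 1972].

**Theorem 1.** *For any fixed i > 0 and d ≥ 0, OptDS is NP-hard. This holds even for inference graphs of depth two in which at most two paths lead from the query to any goal.*

**Proof.** Given H and k, take the query G(κ), for a constant κ, and the rules

$$A_v(x)\Rightarrow G(x)\quad\text{for each vertex } v,$$

$$B_e(x)\Rightarrow A_v(x)\quad\text{for each edge } e \text{ and each endpoint } v \text{ of } e.$$

The inference graph has the stated form. (Figure 1 is the case where H is a path with two edges.) Put

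$$K=ki+m(i+d),\qquad p=\frac{i}{2m(K+i)}.$$

Give each $B_e$ probability p, and every other goal probability 0. This construction takes polynomial time.

*Suppose H has a cover of size at most k.* Reduce G to $A_v$ for each v in the cover. Then, for each edge e, reach $B_e$ from an endpoint in the cover and look it up. This strategy is complete and has total cost at most K. Hence its expected cost is at most K.

*Suppose H has no such cover,* and let Θ be any complete strategy. For each edge e, it contains a lookup of $B_e$, and hence the reductions $G\to A_v$ and $A_v\to B_e$ for some endpoint v of e. The vertices used in this way form a cover, so there are at least k + 1 of them. The total cost of Θ is therefore at least

$$(k+1)i+m(i+d)=K+i.$$

By the union bound, every lookup fails with probability at least 1 − mp, and then the total cost is paid in full. So

$$E(\Theta)\ \ge\ (1-mp)(K+i)\ =\ K+\tfrac{i}{2}\ >\ K.$$

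Thus a complete strategy with E(Θ) ≤ K exists exactly when H has a cover of size at most k. ∎

Both bounds come from counting steps. The lower bound applies to every complete strategy, so there is no need to show first that an optimal strategy may be taken to be depth-first, irredundant, or composed of reduction chains.

### 3.2 Two Special Cases

**Fixed Probabilities Remain Hard:** The probability in Theorem 1 is of order 1/m². One might hope that the task becomes easy when each nonzero probability is, say, 10%. A second counting argument rules this out.

Here we use *Exact Cover by 3-Sets*. Given a set U of n elements, where n is a positive multiple of 3, and a family of three-element subsets with union U, it asks whether n/3 of these subsets cover U. This problem is NP-hard [Garey and Johnson, 1979].

Greiner's proof also starts from Exact Cover, and I claim no novelty for the construction below. The analysis rests on the fact that a partition is a best possible cover at every stage of the search. I recall this idea from work on min-sum set cover [Feige et al., 2004].

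**Proposition 2.** *For any fixed i > 0, d ≥ 0 and 0 < p < 1, OptDS is NP-hard for inference graphs of depth two in which every probability is 0 or p.*

**Proof.** Use the query G(κ), a rule $A_T(x)\Rightarrow G(x)$ for each triple T, and a rule $B_u(x)\Rightarrow A_T(x)$ for each u ∈ T. Give each $B_u$ probability p, and every other goal probability 0.

Let N be the number of distinct goals $B_u$ looked up during a run. Its distribution is the same for every complete strategy, since N ≤ n and

$$\Pr[N\ge j]=(1-p)^{j-1}\qquad(1\le j\le n).$$

To look up j of these goals, a run needs j lookups, j reductions into them, and at least ⌈j/3⌉ reductions out of G. Every run therefore costs at least b(N), where

$$b(j)=\lceil j/3\rceil\, i+j(i+d).$$

Let K be the expectation of b(N), which can be computed in polynomial time.

If an exact cover exists, take its triples in turn. For each triple T, reduce G to $A_T$, and then reach and look up its three elements one at a time. Every run costs exactly b(N), so the expected cost is K.

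Conversely, suppose that a complete strategy has expected cost at most K. Then every run of positive probability costs exactly b(N). This includes the run in which all lookups fail, where N = n. So the strategy contains only n/3 reductions out of G. As it reaches every $B_u$, the corresponding triples cover U. ∎

**Direct Rules Remove the Choice:** A *direct rule* for a goal v is an arc from the query to v. Greiner and Likuski's positive result, for which they cite [Likuski, 1988], is that such a rule may always be preferred. It follows by substitution.

**Proposition 3.** *Consider a single query, with all reductions of the same cost. If a goal v has a direct rule, then deleting every other arc into v leaves the optimal expected cost unchanged.*

**Proof.** In any complete strategy, replace each reduction into v by the direct one. This is legal because the query is available from the start. At every position, the step cost, the set of goals reached and the lookups made are unchanged. The new strategy is therefore complete, has the same expected cost, and avoids the deleted arcs. Conversely, every complete strategy for the smaller graph is one for the original graph. ∎

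If every goal with several incoming arcs has a direct rule, applying Proposition 3 to each such goal leaves a tree. As Greiner and Likuski observed, Smith's algorithm for irredundant knowledge bases then applies.

## 4 Conclusions

**Tie to EBL Systems:** The proofs show why some redundancy is harmless. A direct rule needs no earlier reduction, so it can replace its competitors regardless of what else the strategy does. In Theorem 1, each fact has two routes of equal length, and the better route depends on which subgoals are used for the other facts. These choices alone make the task NP-hard.

**Extensions:** The two hardness results carry over to any model that contains this one, such as models with unequal step costs, conjunctive rules, or a distribution of queries. Proposition 3 is narrower, since it relies on equal reduction costs and a single query.

**Results:** OptDS is NP-hard for every fixed i > 0 and d ≥ 0, already at depth two and with at most two paths to each goal. The proof consists of one construction, a count of steps and a union bound. Unless P = NP, "two paths" cannot be lowered to one, since that is the irredundant case solved by Smith.

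## References

[Allen et al., 2017] S. R. Allen, L. Hellerstein, D. Kletenik and T. Ünlüyurt. Evaluation of monotone DNF formulas. *Algorithmica*, 77, 2017. Preprint: *Evaluation of DNF formulas*, arXiv:1310.3673, Section 4.

[Boodaghians et al., 2020] S. Boodaghians, F. Fusco, P. Lazos and S. Leonardi. Pandora's box problem with order constraints. In *ACM Conference on Economics and Computation*, 2020. arXiv:2002.06968.

[Cox et al., 1989] L. A. Cox, Y. Qiu and W. Kuehner. Heuristic least-cost computation of discrete classification functions with uncertain argument values. *Annals of Operations Research*, 21, 1989.

[Feige et al., 2004] U. Feige, L. Lovász and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40, 2004.

[Garey and Johnson, 1979] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.

[Greiner, 1991] R. Greiner. Finding optimal derivation strategies in redundant knowledge bases. *Artificial Intelligence*, 50, 1991.

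[Greiner and Likuski, 1989] R. Greiner and J. Likuski. Incorporating redundant learned rules: A preliminary formal analysis of EBL. In *IJCAI*, 1989.

[Karp, 1972] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*. Plenum, 1972.

[Likuski, 1988] J. Likuski, 1988. Lemma 3.2 and Theorem 5.1, as cited in [Greiner and Likuski, 1989].

[Smith, 1989] D. E. Smith. Controlling backward inference. *Artificial Intelligence*, 39, 1989.
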